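# A note on ranking assignments by elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Pascoal, Captivo and Clímaco that their variant of Murty's algorithm can be implemented to rank the $K$ least cost assignments of an $n\times n$ problem in $\mathcal O(Kn^3)$ time, counting arithmetic operations at unit cost. All the subproblems generated by a ranked assignment are solved by one Floyd–Warshall elimination, whose successive pivots are their optimal solutions. The classical $\mathcal O(n^3)$ bound for the assignment problem is used once, to obtain the first assignment. The rest of the proof is self-contained and uses neither dual variables nor an external shortest path algorithm.

**Key words:** Assignment problem, ranking algorithms, Floyd–Warshall recurrence

**AMS classification:** 90C27, 05C85

## 1 Introduction

The ranking assignments problem asks for the $K$ cheapest ways of matching two sets of $n$ nodes, in order of cost. Murty [10] solved it in 1968 by splitting the unlisted assignments into subproblems. Solving each of these from scratch takes $\mathcal O(Kn^4)$ time in all. Chegireddy and Hamacher [3] reached $\mathcal O(Kn^3)$ with a different partition. Miller, Stone and Cox [9] reached it with Murty's partition, by passing dual variables from each subproblem to its descendants (see also [12]). Pascoal, Captivo and Clímaco [11] treat Murty's subproblems from the smallest to the largest, so that each requires one shortest path. Their main result is the bound $\mathcal O(Kn^3)$ for this variant. The difficulty is to find each path in $\mathcal O(n^2)$ time although some arcs have negative cost, and for this they appeal to an auction algorithm [1].

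The aim of this note is a simpler proof of that result. It rests on one observation. If the last ranked assignment is written as the identity permutation, then Murty's $h$-th subproblem asks for a cheapest cycle, other than a loop, whose least node is $h$. This is the diagonal entry in position $h$ of the Floyd–Warshall table after nodes $n,\dots,h+1$ have been eliminated. One triple loop therefore solves all the subproblems.

The ingredients are classical. The link between assignments, cycles and shortest paths can be found in [6] and is central to [3]. The recurrence is Floyd's [5], in the triangular form of Carré [2], and it has been used to search for cycles that improve an assignment [7]. Lawler [8] obtained an analogous saving of a factor $n$ when ranking loopless paths in networks with negative arcs. The contribution here is the identification of the pivots with Murty's subproblems, and the proof that results.

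Section 2 fixes the notation. Section 3 describes Murty's partition, proves both theorems of [11] and gives an example. Section 4 compares the proof with the earlier ones.

## 2 The assignment problem

Consider a bipartite network with node sets $\mathcal N_1$ and $\mathcal N_2$, each numbered $1,\dots,n$, and arc set $\mathcal A\subseteq\mathcal N_1\times\mathcal N_2$. Each arc $(i,j)$ has a real cost $c_{ij}$. An *assignment* is a permutation $a$ with $(i,a(i))\in\mathcal A$ for every $i$, and its cost is $c(a)=\sum_i c_{i,a(i)}$. Additions, subtractions, comparisons and pointer operations take unit time.

As in [11], the following classical result is taken as known [4, 13]: *in $\mathcal O(n^3)$ time one can find a minimum cost assignment or decide that no assignment exists.* It will be applied once, to the original network.

The arcs can also be read as those of a directed graph on $\{1,\dots,n\}$, in which $(i,i)$ is a loop. Walks and cycles refer to this graph. A walk has at least one arc, and a loop counts as a cycle. An assignment is then a family of disjoint cycles covering all the nodes.

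To *normalise* with respect to an assignment $a$, renumber $\mathcal N_2$ so that $a$ consists of the loops, and then subtract $c_{ii}$ from the cost of every arc leaving $i$, for each $i$. The costs of all assignments change by the same amount, and the loops now cost zero. Hence any cycle, *completed* with the loops at the other nodes, is an assignment with the same cost as the cycle.

## 3 The ranking assignments problem

The task is to list distinct assignments $a_1,\dots,a_K$, each of minimum cost among those not listed before it. If there are fewer than $K$ assignments, all are to be listed.

A subproblem is given by a set of allowed arcs $\mathcal B\subseteq\mathcal A$. Let $a$ be a minimum cost assignment in $\mathcal B$. Murty classifies the other assignments in $\mathcal B$ by the first node $h$ at which they differ from $a$. Those of class $h$ are exactly the assignments in

$$
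\mathcal B_h=\mathcal B-\{(i,j): i<h,\ j\ne a(i)\}-\{(h,a(h))\}.
$$

His algorithm keeps a set $X$ of subproblems, each with an optimal assignment. It repeatedly lists the cheapest of these assignments and replaces its subproblem by the nonempty classes.

### 3.1 The variant of Murty's algorithm, by elimination

The variant of [11] treats the classes in decreasing order of $h$. Normalise with respect to $a$. In $\mathcal B_h$ the nodes below $h$ keep their loops, so what remains is an assignment problem on $\{h,\dots,n\}$ without the arc $(h,h)$. It is solved by inserting the pair of nodes numbered $h$ into the assignment formed by the loops at $h+1,\dots,n$.

Algorithm 1 is this variant. The tables $d$ and $p$ serve the insertion step, Procedure 1.1 below. Arcs forced in earlier iterations need no special treatment, since they only produce empty classes.

**Algorithm 1.** *Variant of Murty's algorithm*

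```
a ← minimum cost assignment in A (stop if there is none)
X ← {(A, a)};  k ← 0
While (X ≠ ∅ and k < K) Do
    Remove from X a pair (B, a) with least c(a)
    k ← k + 1;  a_k ← a
    Normalise a copy of B and its costs with respect to a
    For (all i, j) Do
        If (i ≠ j and (i,j) ∈ B) Then d_ij ← c_ij;  p_ij ← (i,j)
        Else d_ij ← +∞
    For (h = n, n−1, ..., 1) Do
        b ← result of Procedure 1.1 for h
        If (b ≠ none) Then add (B_h, b) to X, in the original numbering and costs
EndWhile
```

The analysis of the insertions depends on a single fact.

**Lemma 1.** *In a network normalised with respect to a minimum cost assignment, every closed walk has nonnegative cost.*

*Proof.* A cycle of negative cost, completed with loops, would be an assignment cheaper than the optimum, which costs zero. The arcs of any closed walk split into cycles. ∎

Let $b$ be an assignment, and enlarge the network by a new node $h$ on each side, with any arcs incident to the new nodes. An *augmenting path* is a simple path in the bipartite network from $h\in\mathcal N_1$ to $h\in\mathcal N_2$. It alternately uses arcs outside $b$ forwards and arcs of $b$ backwards, the latter with their costs negated. These are the residual $s$–$t$ paths of [11] without their two end arcs of zero cost. *Updating* $b$ along the path adds the forward arcs and removes the backward ones.

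Normalise at the old nodes with respect to $b$. This preserves the cost of each augmenting path and turns its backward arcs into loops of cost zero. An augmenting path is thus the same thing as a cycle through $h$, with the same cost, and updating $b$ gives that cycle completed with loops.

**Theorem 1.** *If $b$ has minimum cost, then updating it along a shortest augmenting path gives a minimum cost assignment in the enlarged network. If there is no augmenting path, the enlarged network has no assignment.*

*Proof.* Every assignment in the enlarged network consists of a cycle through $h$ and some cycles of the old network. By Lemma 1, replacing the latter by loops does not increase the cost. So, if any assignment exists, a cheapest cycle through $h$ completed with loops is optimal. ∎

These cycles need not be searched for separately. Each insertion reads its cycle from the table, and then eliminates node $h$ to prepare the next one.

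**Procedure 1.1.** *Insertion of the pair $h$*

```
If (d_hh < +∞) Then b ← p_hh completed with loops Else b ← none
For (all i, j < h) Do
    If (d_ih + d_hj < d_ij) Then
        d_ij ← d_ih + d_hj;  p_ij ← p_ih followed by p_hj
Return b
```

For $i,j\le h$, an *$h$-path* from $i$ to $j$ is a walk in $\mathcal B$ from $i$ to $j$, other than a loop, whose inner nodes are distinct and greater than $h$. The case $i=j$ is allowed.

**Lemma 2.** *When Procedure 1.1 is called for $h$, the following holds for all $i,j\le h$: $p_{ij}$ is a cheapest $h$-path from $i$ to $j$ and $d_{ij}$ is its normalised cost, with $d_{ij}=+\infty$ if there is no such path.*

*Proof.* The $n$-paths are the arcs other than loops, so the claim holds for $h=n$. Assume it for $h$, and let $i,j<h$. An $(h-1)$-path from $i$ to $j$ either is an $h$-path or splits at $h$ into two $h$-paths. Its cost is therefore at least $\min\{d_{ij},\,d_{ih}+d_{hj}\}$, the new value of $d_{ij}$.

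It remains to check that a walk which replaces $p_{ij}$ is an $(h-1)$-path. This can fail only if $p_{ih}$ and $p_{hj}$ share an inner node. In that case let $v$ be the first such node along $p_{ih}$. Following $p_{ih}$ up to $v$ and then $p_{hj}$ from $v$ gives an $h$-path from $i$ to $j$, and the part skipped is a closed walk. By Lemma 1, $d_{ij}\le d_{ih}+d_{hj}$, so no replacement is made. ∎

**Theorem 2.** *For any real costs and any $K\ge1$, Algorithm 1 ranks the $K$ least cost assignments (all of them, if there are fewer) in $\mathcal O(Kn^3)$ time in the worst case.*

*Proof.* By Lemma 1, the loops are a minimum cost assignment of $\mathcal B$ restricted to $\{h+1,\dots,n\}$. When $h$ is added without the arc $(h,h)$, the cycles through $h$ are precisely the $h$-paths from $h$ to $h$. By Lemma 2 and Theorem 1, Procedure 1.1 therefore returns a minimum cost assignment in $\mathcal B_h$, or correctly reports that there is none.

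The classes partition the assignments in $\mathcal B$ other than $a$. So, by induction, at the start of each iteration the subproblems in $X$ partition the unlisted assignments, and each is stored with an optimal solution. The cheapest stored assignment is thus a valid next one.

For the running time, store a concatenation as a new record pointing to its two parts. Each test and replacement then takes constant time, and the cycle $p_{hh}$, which has at most $n$ arcs, is written out in $\mathcal O(n)$ time. Keep $X$ in a binary heap. Its assignments are distinct, so $|X|\le n!$ and a heap operation takes $\mathcal O(n\log n)$ time. Each value of $h$ thus takes $\mathcal O(n^2)$ time, including the construction of $\mathcal B_h$, as does setting up the tables. There are at most $K$ iterations of $\mathcal O(n^3)$ time each, and the first assignment takes $\mathcal O(n^3)$ time. ∎

### 3.2 Example of the elimination

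The example in [11] has cost matrix

$$
C=\begin{bmatrix}0&0&2&2\\1&3&0&4\\0&6&1&0\\3&3&2&0\end{bmatrix}
$$

and $a_1=\{(1,2),(2,3),(3,1),(4,4)\}$, of cost $0$. Normalising puts the columns in the order $2,3,1,4$. At the calls for $h=4,3,2,1$ the tables $(d_{ij})_{i,j\le h}$ are

$$
\begin{bmatrix}\infty&2&0&2\\3&\infty&1&4\\6&1&\infty&0\\3&2&3&\boldsymbol\infty\end{bmatrix},\qquad
\begin{bmatrix}5&2&0\\3&6&1\\3&1&\mathbf 3\end{bmatrix},\qquad
\begin{bmatrix}3&1\\3&\mathbf 2\end{bmatrix},\qquad
\begin{bmatrix}\mathbf 3\end{bmatrix}.
$$

The pivots $d_{hh}$ are in bold. The finite ones give the three candidates obtained in [11], as Table 1 shows.

**Table 1.** Candidates generated by $a_1$

| $h$ | Cycle $p_{hh}$ | Assignment in the original numbering | Cost |
|:-:|:-:|:-:|:-:|
| 3 | $3\to4\to3$ | $\{(1,2),(2,3),(3,4),(4,1)\}$ | 3 |
| 2 | $2\to3\to2$ | $\{(1,2),(2,1),(3,3),(4,4)\}$ | 2 |
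| 1 | $1\to3\to4\to1$ | $\{(1,1),(2,3),(3,4),(4,2)\}$ | 3 |

## 4 Comparison with earlier proofs

All the proofs need a partition of the solutions and a first assignment, which is the case $K=1$. These alone give $\mathcal O(Kn^4)$. The proofs differ in how they save the remaining factor $n$.

In [11], Theorem 1 is derived from a quoted lemma on flows and an exchange argument, and the time per path is quoted from [1]. An auction method for shortest paths starts from prices with $\pi_i\le c_{ij}+\pi_j$ on every arc. Zero prices do not qualify when there are negative arcs, and [11] does not say how suitable ones are obtained. Lemma 2 replaces both the auction algorithm and its prices.

The approach of [9, 12] relies on the $\mathcal O(n^2)$ primal-dual augmentation step. A full proof needs an optimal dual solution, complementary slackness, the correctness of Dijkstra's algorithm, and a dual update shown to preserve feasibility and slackness for later subproblems. None of these occurs above. A subproblem inherits only its arcs and an optimal assignment, however that assignment was found.

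The algorithm of [3] also uses cheapest cycles, which it obtains from a separate shortest path algorithm. Its binary partition keeps both a best and a second best solution for every subproblem, and its analysis gives no bound for Murty's algorithm. Here one solution per subproblem suffices, and the whole shortest path argument is the induction in Lemma 2.

## 5 Conclusions

Taken from the smallest to the largest, Murty's subproblems correspond to the pivots of one elimination. This gives the $\mathcal O(Kn^3)$ bound of [11] from the absence of negative cycles and one induction, with ties, negative costs and missing arcs allowed. The elimination makes $\sum_{h=1}^n(h-1)^2<n^3/3$ tests per ranked assignment. It does not exploit sparsity, and no claim is made about its practical speed relative to the codes of [9, 11, 12].
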